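# Spectral Dependency Parsing without a Rank Condition on the Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhillon et al. (2012) estimate a latent variable dependency model from word triples and use it to score trees of any shape. Their sample bound, like later spectral bounds for trees, is infinite when the hidden transitions are singular. We give an estimator that needs no condition on the transitions and is accurate on all tree shapes at once. For a model with $k$ hidden states it uses tree fragments of $k+1$ words, and we prove that $k$ words do not suffice. Scoring sentences of length $m$ takes $m^{2k+O(1)}$ such fragments, and the leading term $2k$ of the exponent is optimal. With fragments of polynomial size, both the sample size and the running time are polynomial in all parameters.

## 1 Introduction

Hidden states let a small generative model capture long range dependencies between words, but they make likelihood maximization non-convex. Spectral methods avoid that optimization by computing probabilities from a few observable moments. Hsu et al. (2012) established this for hidden Markov models (HMMs), and Foster et al. (2012) gave a version that works entirely with low dimensional word embeddings.

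Dhillon et al. (2012) carried the method to dependency trees. An attractive feature of their algorithm is that one set of local counts serves every tree topology. Their Theorem 3.1 states that on the order of

$$\frac{m^2k^2}{\epsilon^2\Lambda^2\sigma_k^4}\log\frac k\delta$$

independent triples give relative error $\epsilon$ on a sentence of $m$ words. Here $\sigma_k$ is the least singular value of the bigram moment matrices, and $\Lambda$ is the smallest absolute entry of the moments and their inverses. Both can be tiny: on web text, Foster et al. (2012) found them to decay roughly like $k^{-3.2}$ and $k^{-6}$. Moreover, $\sigma_k=0$ as soon as two states choose their left dependents in the same way.

In this paper we remove both quantities and keep the guarantee for all topologies. Triples then no longer determine the sentence probabilities, so we ask what should replace them. The answer is fragments of exactly $k+1$ words. We also determine how many are needed, up to an additive constant in the exponent of $m$, and show that wider fragments give a fully polynomial algorithm.

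Other spectral guarantees for trees (Mossel and Roch, 2006; Parikh et al., 2011; Cohen et al., 2014) assume nonsingular transitions or moment matrices of full rank. Siddiqi et al. (2010) allow HMM transitions of low rank, but their bound depends on the least nonzero singular value. Simply discarding small singular values can cause large errors (Kulesza et al., 2014).

The closest result without a rank condition is due to Jin et al. (2020). For sequences they show that triples suffice when the emissions are well conditioned, using an estimator that is not known to be efficient. Golowich et al. (2022) obtain quasi-polynomial time for sequences, and Liu and Moitra (2025) obtain polynomial time from conditional queries. Recently, Wu and Cai (2026) bounded the sample complexity of mixtures of hidden Markov trees. Their result uses exact empirical risk minimization and concerns the training distribution only. To our knowledge, no earlier guarantee covers singular transitions on unseen topologies. Our lower bounds show that branching makes this problem different from the sequence case.

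Several of our tools are borrowed. We estimate operators by instrumental variable regression, as in Hefny et al. (2015). Jin et al. (2020) observed that an operator only has to be accurate on the directions that actually occur. Liu and Moitra (2025) and Golowich et al. (2025) control error growth along a sequence by solving convex programs at prediction time, and our scoring rule adapts that idea to the bilinear recursions of trees. The threshold $k+1$ is a relative of the threshold $2k-1$ for mixtures with repeated draws (Rabani et al., 2014; Vandermeulen and Scott, 2019), and our lower bounds use moment matching as those works do.

Section 2 sets up notation. Section 3 gives the algorithm and the main theorem, and Section 4 gives the lower bounds. Sections 5 and 6 discuss the results, and the appendix contains the proofs.

## 2 Observable coordinates

### 2.1 Notation

There are $k\ge2$ hidden states and $n$ words. The $n\times k$ matrix $O$ has entries $O_{xh}=p(x\mid h)$, and $\pi$ is the distribution of the root state. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $X^+$ for the pseudoinverse and $\odot$ for the entrywise product. Our assumptions are:

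- $\|Og\|_1\ge\gamma\|g\|_1$ for all $g\in\mathbb R^k$, for a known $\gamma>0$.
- $\pi_{\min}=\min_h\pi_h>0$.
- We are given an $n\times r$ dictionary $U$ of rank $r$ whose range contains that of $O$.

The first is a quantitative form of the invertibility of $U^\top O$. The third, with $r=k$, is the condition under which Foster et al. (2012) derive the reduced representation used by Dhillon et al. (2012). If no dictionary is available, take $U=I$ and $r=n$.

Fix a known number

$$K\ge\max\{m,\ r,\ 1/\gamma,\ 1/\pi_{\min}\}.$$

We write $a\lesssim b$ if $a\le K^cb$ for an absolute constant $c$. The letter $C$ denotes a sufficiently large absolute constant. Running times count real arithmetic operations.

### 2.2 Word embeddings

We first normalize the dictionary. Let $u_x$ be its rows. Words with $u_x=0$ have probability zero and are discarded. Approximate $\ell_1$ Lewis weights (Cohen and Peng, 2015) are positive numbers $w_x$, computable in polynomial time, such that $S=\sum_xu_xu_x^\top/w_x$ satisfies $w_x/2\le\|S^{-1/2}u_x\|\le2w_x$. Define

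$$y_x=\frac{S^{-1/2}u_x}{2w_x},\qquad z_x=2S^{-1/2}u_x .$$

Then $1/4\le\|y_x\|\le1$ and $\sum_xy_xz_x^\top=I$. Taking the trace gives $\sum_x\|z_x\|\le4r$.

Let $G$ be the $r\times k$ matrix with columns $\mathbb E[y_x\mid h]$. The range condition gives $(G^\top z_x)_h=O_{xh}$. Hence $\gamma\|g\|_1\le4r\|Gg\|$, so $G^+G=I$ and

$$\|G^+v\|_1\le\kappa\|v\|,\qquad\kappa=4r/\gamma. \tag{1}$$

Finally put $J=G\,\mathrm{diag}(\pi)$. Then $J^+J=I$, $\|J\|\le1$ and $\|J^+\|\lesssim1$.

## 3 Learning dependency trees with arbitrary transitions

### 3.1 The generative model

We use the model of Dhillon et al. (2012). A topology $\tau$ is a rooted tree in which each non-root node $j$ has a head $pa(j)$ and a direction $d(j)\in\{L,R\}$. With node 1 as the root,

$$p_\tau(x)=\sum_h\pi_{h_1}\prod_{j\ne1}T_{d(j)}(h_j\mid h_{pa(j)})\prod_jO_{x_jh_j}.$$

The matrices $T_L$ and $T_R$ are arbitrary column stochastic matrices. They need not preserve $\pi$, and a word may have any number of dependents.

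We compute $p_\tau$ by attaching one dependent at a time. A *stage* $u=(i,j)$ consists of a node $i$ and its first $j$ dependents. Let $S_u$ be the union of the subtrees of those dependents. For an assignment $x$ of words to $S_u$, define

$$g_u(x)_h=p(x\mid h_i=h),\qquad v_u(x)=Jg_u(x).$$

A stage with $j=0$ is *initial* and has $v_u=\mu:=G\pi$. Otherwise, let $c$ be the $j$th dependent and $d$ its direction. The stage has two inputs, $u1=(i,j-1)$ and the last stage $u2$ of $c$. The stages thus form a binary tree with fewer than $2m$ vertices. We write $w\preceq u$ if $w$ is $u$ or lies below it.

Define $r\times r^2$ matrices $M$ and $V_d$, and a trilinear map $F_d$, by

$$M(v\otimes v')=J(J^+v\odot J^+v'),\qquad V_d(v'\otimes z)=JT_d^\top(J^+v'\odot G^\top z),$$

$$F_d(v,v',z)=M\big(v\otimes V_d(v'\otimes z)\big).$$

Belief propagation now reads

$$v_u=F_d(v_{u1},v_{u2},z_{x_c}),\qquad p_\tau(x)=z_{x_1}^\top v_{\rm top}, \tag{2}$$

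where top is the last stage of the root.

### 3.2 Parameters

The training data are independent *fragments*, that is, samples from $p_\tau$ for a few topologies that do not depend on the unknown parameters. A *probe* is a set of leaf dependents of one head, together with a feature vector $\phi$ of their words. For each direction $d$ we use two kinds of fragment.

- A *fan* is a root carrying the probe and one further dependent $c$ of direction $d$.
- A *broom* is a root with one dependent $c$ of direction $d$, where $c$ carries the probe.

Let $\Phi$ be the matrix whose $h$th row is the mean of $\phi^\top$ when the probe's head is in state $h$. Write $y_1$ and $y_c$ for the embeddings of the words at the root and at $c$. Conditional independence gives

$$\begin{aligned}
\mu&=\mathbb E[y_1], &\Sigma_d&=\mathbb E[y_1y_c^\top]=JT_d^\top G^\top,\\
A&=\mathbb E_{\rm fan}[y_1\phi^\top]=J\Phi, &Z_d&=\mathbb E_{\rm fan}[y_1(\phi\otimes y_c)^\top]=M(A\otimes\Sigma_d),\\
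&&Z'_d&=\mathbb E_{\rm broom}[y_1(\phi\otimes y_c)^\top]=V_d(A\otimes I).
\end{aligned} \tag{3}$$

Hats denote the corresponding sample averages. The algorithm has two tolerances, $\eta$ and $t$, which are set in Section 3.4. We consider three probes.

**Single probe.** Use one right dependent, and let $\phi$ be its embedding.

**Minimal probe.** Use $k-1$ dependents with independent, uniformly random directions. Let $Y_j\in\mathbb R^{2r}$ be $(y,0)$ or $(0,y)$, according to the direction of the $j$th dependent, where $y$ is its embedding. Set

$$\phi=\bigotimes_{j=1}^{k-1}\frac{(1,Y_j)}{\sqrt2}.$$

**Wide probe.** Put

$$\mathcal L=r+\log\frac K{\epsilon\beta\delta},\qquad\alpha=\frac1{C\kappa m\sqrt{\mathcal L}},\qquad\lambda=\lceil C\mathcal L/\alpha^2\rceil .$$

Use $4\lambda$ dependents in each direction $d$, with embeddings $y^d_1,y^d_2,\dots$. Before seeing the data, draw $N_0=\lceil Ck^2\eta^{-4}\log(k/\delta)\rceil$ frequencies $\xi=(\xi^L,\xi^R)$ from $\mathcal N(0,I_{2r}/(2\alpha^2))$. For each fragment, draw independent Poisson variables $\nu_L,\nu_R$ of mean $\lambda$ and set

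$$\chi_\xi=\prod_{d\in\{L,R\}}\ \prod_{j\le\nu_d}\big(1+\mathrm i\,\xi^d\!\cdot y_j^d/\lambda\big),$$

or $\chi_\xi=0$ if some $\nu_d>4\lambda$. The vector $\phi$ lists the real and imaginary parts of all the $\chi_\xi/\sqrt{N_0}$. These are random Fourier features (Rahimi and Recht, 2007), evaluated with a Poisson estimator (see Beskos et al., 2006).

### 3.3 Estimation and scoring algorithm

We solve (3) by ridge regression:

$$\begin{aligned}
\hat M_d&=\arg\min_X\ \|X(\hat A\otimes\hat\Sigma_d)-\hat Z_d\|_F^2+\eta^2\|X\|_F^2,\\
\hat V_d&=\arg\min_X\ \|X(\hat A\otimes I)-\hat Z'_d\|_F^2+\eta^2\|X\|_F^2 .
\end{aligned} \tag{4}$$

Define

$$\hat F_d(v,v',z)=\hat M_d\big(v\otimes\hat V_d(v'\otimes z)\big),\qquad H=\eta(\hat A\hat A^\top+\eta^2I)^{-1/2}.$$

The matrix $H$ is a soft projection onto the directions about which the data say little.

Substituting $\hat F_d$ into (2) is not enough for our analysis. An error can fall in a direction where $\hat F_d$ is unreliable and be amplified at each later stage. We therefore re-estimate all lower messages at every stage, asking them to stay in the reliable directions.

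We suppress the arguments $d$ and $z_{x_c}$ when the stage is clear. Once the inputs of a stage $w$ have estimates $\hat v_{w1}$ and $\hat v_{w2}$, define a weight and a linearized residual in unknown vectors $s=(s_w)$:

$$\begin{aligned}
q_w&=\|\hat v_{w1}\|\,\|\hat v_{w2}\|\,\|z_{x_c}\|,\\
\rho_w(s)&=s_w-\hat F(s_{w1},\hat v_{w2})-\hat F(\hat v_{w1},s_{w2})+\hat F(\hat v_{w1},\hat v_{w2}).
\end{aligned}$$

For an initial stage put $q_w=1$ and $\rho_w(s)=s_w-\hat\mu$.

**Algorithm 1** (Scoring a sentence $x$ with topology $\tau$)

1. For each stage $u$, from the bottom up:
   - If $q_u=0$, fail.
   - Solve the linear least squares problem
   $$\min_s\ \sum_{w\preceq u}\frac{\|\rho_w(s)\|^2+\|Hs_w\|^2}{q_w^2}. \tag{5}$$
   - If the minimum exceeds $t^2$, fail. Otherwise store $\hat v_u=s_u$, leaving earlier stored estimates unchanged.
2. Return $\hat p_\tau(x)=z_{x_1}^\top\hat v_{\rm top}$, or $0$ after a failure.

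### 3.4 Sample complexity

**Theorem 3.1.** *Make the assumptions of Section 2.1, let $T_L,T_R$ be arbitrary, and let $\epsilon,\beta,\delta\in(0,1/2)$. Choose a row of the following table.*

| Probe | Words per fragment | $\Gamma$ |
|---|---|---|
| single | $3$ | $1/\sigma_{\min}(T_R)$, if finite |
| minimal | $k+1$ | $(44\,rm/\gamma)^{k-1}$ |
| wide | $O\big((rm\mathcal L/\gamma)^2\big)$ | $1$ |

*There are absolute constants $c,c_1,c_2$ with the following property. Take $t=\epsilon\beta/K^{c_1}$ and $\eta=\epsilon\beta^2/(K^{c_2}\Gamma)$, and train on*

$$N\ \ge\ K^c\,\frac{\Gamma^2}{\epsilon^2\beta^4}\,\log\frac1\delta$$

*independent fragments, divided equally among the four kinds. Then with probability at least $1-\delta$, every topology $\tau$ with at most $m$ words satisfies*

$$\Pr_{x\sim p_\tau}\left[1-\epsilon\le\frac{\hat p_\tau(x)}{p_\tau(x)}\le1+\epsilon\right]\ge1-\beta,\qquad\sum_x|\hat p_\tau(x)-p_\tau(x)|\le\beta .$$

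*Training takes time polynomial in $N$ and $n$. Scoring a sentence takes time polynomial in $m$ and $r$.*

*Proof.* See Sections 7.1–7.3. □

The last two rows are the new results. The first shows that the same algorithm covers the classical nonsingular case, although it uses three-word chains as well as pairs of siblings.

The assumptions on $\gamma$ and $\pi_{\min}$ already follow from $\sigma_k>0$. Indeed, the bigram matrix of Dhillon et al. (2012) factors as $(U^\top O)\,\mathrm{diag}(\pi)\,T_R^\top(U^\top O)^\top$ with $|U_{ij}|\le1$. Hence $\pi_{\min}$, $\sigma_{\min}(T_R)$ and the best value of $\gamma$ are each at least $\sigma_k/k^2$.

The exceptional fraction $\beta$ does not appear in the earlier statement, but it cannot be avoided. Take $k=n=2$, $O=I$, uniform $\pi$, and an invertible $U$ with positive entries. Let each arc flip the state with probability $a$ in one model and $2a$ in another. As $a\to0$, both $\Lambda$ and $\sigma_k$ stay bounded below, and no fixed number of fragments distinguishes the models. Yet the probabilities of a two-word sentence containing a flip differ by a factor of two. So no sample bound in terms of $\Lambda$ and $\sigma_k$ gives small relative error on every fixed sentence.

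## 4 Lower bounds

The following bounds hold regardless of running time, and they use only well conditioned emissions.

**Theorem 4.1.** *Consider models with $n=k$, $\gamma\ge1/6$ and $\pi_{\min}\ge1/(2k)$.*

*(a) For every $k\ge2$, two such models agree on all topologies with at most $k$ words and differ on a topology with $k+1$ words.*

*(b) Let $k\ge4$ and $m\ge2$, and suppose that $B=m/(Ck^6\ell\log m)\ge2$. Suppose an estimator sees $N$ fragments of at most $\ell$ words, whose shapes it may choose adaptively. Suppose that for every such model, with probability at least $2/3$, it has $\ell_1$ error at most $1/4$ on all topologies with at most $m$ words. Then*

$$N\ \ge\ \max\left\{\frac{B^{k-2}}6,\ \frac{B^{2k-4}}{72\,k\,4^\ell}\right\}.$$

*Proof.* See Section 7.4. □

By (a), the fragment size $k+1$ is optimal. In particular, triples are insufficient for every $k\ge3$. For fixed $k$ and $\ell$, part (b) gives $N=\Omega((m/\log m)^{2k-4})$, against the upper bound $m^{2k+O(1)}$. It also shows that a sample size polynomial in both $m$ and $k$ requires fragments of at least $m/(\mathrm{poly}(k)\log m)$ words.

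## 5 Discussion and Future Work

Our results are theoretical, and we have not optimized the power of $K$. When the transitions are well conditioned, earlier spectral bounds may be numerically smaller.

For polynomial sample complexity, a gap remains between fragments of about $m$ words, which are necessary, and about $m^2$ words, which suffice. Fragments as wide as those in the last row of Theorem 3.1 will not be found in an ordinary treebank. It would therefore be useful to measure, on real data, how well a probe with a few dependents satisfies inequality (6) below. That inequality and a bound on $\|\phi\|$ are all that the analysis asks of a probe.

## 6 Conclusion

Latent dependency models can be learned for all topologies at once with no assumption on their transitions. The smallest fragments that make this possible have $k+1$ words, and fragments of polynomial size give a polynomial time algorithm. In both cases the number of fragments keeps the rate $\epsilon^{-2}\log(1/\delta)$.

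## 7 Appendix

### 7.1 A probe sees whatever a subtree sees

**Lemma 7.1.** *Each probe has $\|\phi\|\le e^2$. For every stage $u$ of every topology with at most $m$ words, and every $a\in\mathbb R^k$,*

$$\sum_x|a^\top g_u(x)|\ \lesssim\ \Gamma\big(\|\Phi^\top a\|+\eta\|a\|\big). \tag{6}$$

*For the wide probe, these claims hold with probability at least $1-\delta/2$ over the frequencies.*

*Proof.* It suffices to bound $|a^\top f|$ for $f=\sum_x\zeta(x)g_u(x)$, where the $\zeta(x)$ are arbitrary signs. Let $\theta_h=(T_L(\cdot\mid h),T_R(\cdot\mid h))\in\mathbb R^{2k}$. Suppose the stage has $b\le m$ dependents, with directions $d_1,\dots,d_b$. Conditioning on their states shows that $f_h=P(\theta_h)$, where

$$P(\theta)=\sum_{h_1,\dots,h_b}\bar\zeta(h_1,\dots,h_b)\prod_{j=1}^b\theta^{d_j}(h_j),\qquad|\bar\zeta|\le1. \tag{7}$$

Also put $\bar y_h=(G\theta_h^L,G\theta_h^R)\in\mathbb R^{2r}$. Applying $G^+$ to each half of $\bar y_h$ recovers $\theta_h$.

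*Single probe.* Here $\|\phi\|\le1$ and $\Phi^\top=GT_R$. By (1),

$$|a^\top f|\le\sqrt k\|a\|\le\sqrt k\,\kappa\,\|\Phi^\top a\|/\sigma_{\min}(T_R).$$

*Minimal probe.* Again $\|\phi\|\le1$. We use Kergin interpolation (Kergin, 1980; Micchelli, 1980). Let $C_j$ be $1/j!$ times the average of the tensor $\nabla^jP$ over convex combinations of $\theta_1,\dots,\theta_{j+1}$, with uniformly distributed weights. For every $h$,

$$P(\theta_h)=\sum_{j=0}^{k-1}\big\langle C_j,\ (\theta_h-\theta_1)\otimes\cdots\otimes(\theta_h-\theta_j)\big\rangle. \tag{8}$$

For a power of a linear form, this is Newton's interpolation formula with the Hermite–Genocchi expression for divided differences. Such powers span all polynomials, which proves (8).

At a pair of probability vectors, every partial derivative of (7) of order $j$ is at most $m^j$ in absolute value. Thus $\|C_j\|_F\le(2k)^{j/2}m^j/j!$.

The $h$th row of $\Phi$ is $\bar Y_h^{\otimes(k-1)}$, where $\bar Y_h=(1,\bar y_h/2)/\sqrt2$. Each difference $\theta_h-\theta_i$, and also the constant 1, is the image of $\bar Y_h$ under a linear map that does not depend on $h$ and has norm at most $4\kappa$. Therefore (8) gives $f=\Phi w$ with

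$$\|w\|\le(4\kappa m)^{k-1}\sum_j\frac{(2k)^{j/2}}{j!}\le(4\kappa m)^{k-1}e^k\le3\Gamma .$$

Hence $|a^\top f|\le3\Gamma\|\Phi^\top a\|$.

*Wide probe.* There are three steps.

First we write $f$, up to a small error, as a bounded test of a Gaussian. Regard $P$ as a polynomial in $\bar y$, by way of $G^+$. Let $X,X'$ be independent standard Gaussians in $\mathbb R^{2r}$. Every nonconstant monomial in $X+\mathrm iX'$ has mean zero, so

$$f_h=\mathbb E\,P\big(\bar y_h+\alpha(X+\mathrm iX')\big).$$

By (1) and (7), the modulus of the integrand is at most

$$\big(1+\kappa\alpha(\|X\|+\|X'\|)\big)^m\le\exp\frac{\|X\|+\|X'\|}{C\sqrt{\mathcal L}}.$$

This bound has second moment $O(1)$, and it exceeds $e^2$ with probability at most $2e^{-C^2\mathcal L/8}$. Replace $P$ by zero wherever $|P|>e^2$. Since $\log(1/\eta)=O(\mathcal L)$, Cauchy–Schwarz shows that $f_h$ changes by at most $\eta$.

Now take real parts and average over $X'$. We obtain a function $\bar P$, independent of $h$, with

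$$|\bar P|\le e^2,\qquad\Big|f_h-\int\bar P\,\psi_h^2\Big|\le\eta, \tag{9}$$

where $\psi_h$ is the square root of the density of $\mathcal N(\bar y_h,\alpha^2I)$.

Second we use the fact that there are only $k$ states. The symmetric operator $\sum_ha_h\,\psi_h\otimes\psi_h$ on $L^2(\mathbb R^{2r})$ has rank at most $k$. Its squared Hilbert–Schmidt norm is $a^\top\mathcal Ka$, where

$$\mathcal K_{hh'}=\langle\psi_h,\psi_{h'}\rangle^2=\exp\Big(-\frac{\|\bar y_h-\bar y_{h'}\|^2}{4\alpha^2}\Big)=\mathbb E_\xi\cos\big(\xi\cdot(\bar y_h-\bar y_{h'})\big).$$

Expand the operator in orthonormal eigenfunctions and restrict its kernel to the diagonal. This bounds $\int|\sum_ha_h\psi_h^2|$ by the sum of the absolute eigenvalues, which is at most $(k\,a^\top\mathcal Ka)^{1/2}$. With (9),

$$|a^\top f|\le e^2(k\,a^\top\mathcal Ka)^{1/2}+\eta\sqrt k\,\|a\|. \tag{10}$$

Third we compare $\mathcal K$ with $\Phi\Phi^\top$. Let the $h$th row of $\Phi_0$ list the real and imaginary parts of $e^{\mathrm i\xi\cdot\bar y_h}/\sqrt{N_0}$ over the sampled frequencies. By Hoeffding's inequality and Gaussian tail bounds, with probability at least $1-\delta/2$ we have $\|\Phi_0\Phi_0^\top-\mathcal K\|\le\eta^2$ and $\|\xi\|^2\le\lambda$ for every sampled $\xi$. Assume this event.

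Then $|\chi_\xi|^2\le\exp(\max_d\nu_d/\lambda)\le e^4$ whenever the cutoff is not exceeded, so $\|\phi\|\le e^2$. With unlimited dependents and no cutoff, the Poisson generating function would give

$$\mathbb E[\chi_\xi\mid h]=e^{\mathrm i\xi\cdot\bar y_h},\qquad\mathbb E[|\chi_\xi|^2\mid h]\le e^{\|\xi\|^2/\lambda}\le e.$$

The cutoff is exceeded with probability at most $2e^{-2\lambda}$, so it changes the mean by at most $3e^{-\lambda}\le\eta$. Hence $\|\Phi-\Phi_0\|\le\sqrt k\,\eta$, and

$$(a^\top\mathcal Ka)^{1/2}\le\|\Phi^\top a\|+(1+\sqrt k)\,\eta\|a\|.$$

Substituting into (10) proves (6). □

### 7.2 The estimated operators

Each moment in (3) is the mean of a random array of Frobenius norm at most $e^2$. A variance computation bounds the expected Frobenius error of its sample average by $O(N^{-1/2})$, in any dimension. By McDiarmid's inequality, $N\ge C\eta^{-2}\log(1/\delta)$ makes all these errors at most $\eta$ with probability at least $1-\delta/2$. From now on we assume this event and the conclusion of Lemma 7.1. The rest of the argument is deterministic.

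**Lemma 7.2.** *We have $\|\hat F_d\|\lesssim1$. For each $d$ there are trilinear maps $D_1,D_2$ of norm $\lesssim1$ such that*

$$(\hat F_d-F_d)(v,v',z)=D_1(Hv,v',z)+D_2(v,Hv',z). \tag{11}$$

*Moreover, every stage $u$ satisfies*

$$\sum_x\|Hv_u(x)\|\lesssim\Gamma\eta. \tag{12}$$

*Proof.* By (3), the first objective in (4) is $\lesssim\eta^2$ at $X=M$, and hence also at $\hat M_d$. So $X=\hat M_d-M$ satisfies $\|X\|_F\lesssim1$ and $\|X(\hat A\otimes\Sigma_d)\|_F\lesssim\eta$. Since $H^{-2}=\eta^{-2}\hat A\hat A^\top+I$,

$$\|X(H^{-1}\otimes\Sigma_d)\|_F^2=\eta^{-2}\|X(\hat A\otimes\Sigma_d)\|_F^2+\|X(I\otimes\Sigma_d)\|_F^2\lesssim1 .$$

In the same way, $\|\hat V_d\|_F\lesssim1$ and $\|(\hat V_d-V_d)(H^{-1}\otimes I)\|_F\lesssim1$.

Next, $V_d(v'\otimes z)=\Sigma_da$, where $a=(G^+)^\top(J^+v'\odot G^\top z)$ is bilinear in $(v',z)$ with norm $\lesssim1$. Therefore

$$(\hat F_d-F_d)(v,v',z)=(\hat M_d-M)(v\otimes\Sigma_da)+\hat M_d\big(v\otimes(\hat V_d-V_d)(v'\otimes z)\big).$$

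Writing $v=H^{-1}Hv$ in the first term and $v'=H^{-1}Hv'$ in the second gives (11).

Finally, $\|H\|\le1$ and $\|H\hat A\|\le\eta$, so $\|HJ\Phi\|=\|HA\|\le2\eta$. Applying (6) to each of the $r$ rows of $HJ$ gives (12). □

### 7.3 Proof of Theorem 3.1

Fix a topology. A stage is *reached* if no stage strictly below it fails. It *passes* if it is reached and does not itself fail. Both events, and the value of $\hat v_u$, depend only on the words in $S_u$.

Set $e_u=\hat v_u-v_u$ when $u$ passes, and $e_u=\hat v_u=0$ otherwise. Set $q_u=0$ when $u$ is not reached. Unmarked sums run over assignments of words to the relevant stage. Note that $\sum\|v_u\|\le\sum\pi^\top g_u=1$.

**Lemma 7.3.** *If $c_1$ is large enough and $\Gamma\eta\le t$, then $\sum\|e_u\|\lesssim t$ for every stage $u$.*

*Proof.* Suppose inductively that $\sum\|e_w\|\le E$ for all $w\prec u$, where $t\le E\le1$. The implicit constants below do not depend on $E$ or $t$. For $w\prec u$ we have $\sum\|\hat v_w\|\le2$. It follows that $\sum q_w\le16r$ for $w\preceq u$. The test in Algorithm 1 then gives $\sum\|H\hat v_w\|\le16rt$ for $w\prec u$.

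*Residual of the true messages.* At a reached, non-initial stage, bilinearity gives

$$\rho_w(v)=(F-\hat F)(v_{w1},v_{w2})+\hat F(e_{w1},e_{w2}).$$

At an initial stage, $\rho_w(v)=\mu-\hat\mu$. Put $b_w=\|\rho_w(v)\|+\|Hv_w\|$ if $w$ is reached, and $b_w=0$ otherwise. By (11) and (12),

$$\sum b_w\lesssim\Gamma\eta+E^2\qquad(w\preceq u). \tag{13}$$

*Error recursion.* Suppose $u$ passes. Let $s$ solve (5), and put $\Delta_w=s_w-v_w$. For non-initial $w$, (11) gives

$$\Delta_w=\Psi_{w,1}\Delta_{w1}+\Psi_{w,2}\Delta_{w2}+n_w, \tag{14}$$

where

$$\begin{aligned}
\Psi_{w,1}\Delta&=F(\Delta,\hat v_{w2})+D_2(\Delta,H\hat v_{w2}),\\
\Psi_{w,2}\Delta&=F(\hat v_{w1},\Delta)+D_1(H\hat v_{w1},\Delta),\\
n_w&=\rho_w(s)-\rho_w(v)+D_1(H\Delta_{w1},\hat v_{w2})+D_2(\hat v_{w1},H\Delta_{w2}).
\end{aligned}$$

For initial $w$, put $n_w=\Delta_w=\rho_w(s)-\rho_w(v)$.

The vector $n_w$ may depend on all the words in $S_u$. However, since $u$ passes, we have $\|\rho_w(s)\|\le tq_w$ and $\|H\Delta_w\|\le tq_w+b_w$ for all $w\preceq u$. Hence $\|n_w\|\lesssim\bar n_w$, where

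$$\bar n_w=tq_w+b_w+\|z_{x_c}\|\Big((tq_{w1}+b_{w1})\|\hat v_{w2}\|+(tq_{w2}+b_{w2})\|\hat v_{w1}\|\Big),$$

and the last term is omitted for initial $w$. This bound depends only on the words in $S_w$. By (13), $\sum\bar n_w\lesssim t+E^2$.

*Propagation.* For $v\in\mathbb R^r$ put $[v]_h=|(J^+v)_h|+\|v-JJ^+v\|$. For a vector-valued function $f$ of some set of words, define the norm

$$\|f\|_*=\max_h\sum_x[f(x)]_h .$$

The columns of $G$ have norm at most 1, so $\|v\|\le\sum_h\pi_h[v]_h$. Consequently

$$\sum\|f\|\le\|f\|_*\lesssim\sum\|f\|.$$

Regard $F(f,v_{w2})$ as a function of three disjoint groups of words: those of $f$, those in $S_{w2}$, and $x_c$. The definition of $F$ gives

$$\sum[F(f,v_{w2})]_h\le\sum[f]_h,$$

and likewise

$$\sum[F(v_{w1},f)]_h\le\sum_{h'}T_d(h'\mid h)\sum[f]_{h'} .$$

So neither true map increases $\|\cdot\|_*$.

The map $\Psi_{w,1}$ vanishes unless $w2$ passes. When $w2$ passes, it differs from the true map by $F(\cdot,e_{w2})+D_2(\cdot,H\hat v_{w2})$. The symmetric statement holds for $\Psi_{w,2}$. For an absolute constant $c_3$, we thus have

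$$\|\Psi_{w,j}f\|_*\le(1+K^{c_3}E)\|f\|_* .$$

Assume that $K^{c_3}E\le1/m$. Let $\Pi_w$ be the product of the maps $\Psi$ along the path from $w$ to $u$. It has fewer than $m$ factors and depends only on the words in $S_u\setminus S_w$. Applying the last inequality repeatedly, starting from each coordinate vector, gives $\sum\|\Pi_w\|\lesssim1$.

By (14), $e_u=\sum_{w\preceq u}\Pi_wn_w$ when $u$ passes. Since $\Pi_w$ and $\bar n_w$ depend on disjoint sets of words,

$$\sum\|e_u\|\lesssim\sum_{w\preceq u}\Big(\sum\|\Pi_w\|\Big)\Big(\sum\bar n_w\Big).$$

Thus $\sum\|e_u\|\le K^{c_4}(t+E^2)$ for an absolute constant $c_4$. Take $E=2K^{c_4}t$. For large $c_1$ we have $K^{c_3}E\le1/m$ and $E^2\le t$, which closes the induction. □

**Lemma 7.4.** *Under the same conditions, Algorithm 1 fails on $x\sim p_\tau$ with probability $\lesssim t+\Gamma\eta/t$.*

*Proof.* Suppose a reached stage $u$ fails. Either $q_u=0$, or the objective (5) exceeds $t^2$ at $s=v$. In both cases some reached stage $w$ has

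$$q_w\le2m\,b_w/t. \tag{15}$$

Whatever the distribution of the head's state, an assignment to $S_w$ has probability at most $\max_h(g_w)_h\lesssim\|v_w\|$. At an initial stage, $\|v_w\|\le q_w$. At a reached, non-initial stage, (2) gives

$$\|v_w\|\lesssim q_w+\|z_{x_c}\|\big(\|e_{w1}\|\,\|v_{w2}\|+\|\hat v_{w1}\|\,\|e_{w2}\|\big).$$

Sum this over the reached assignments that satisfy (15). By (13) and Lemma 7.3, the total is $\lesssim(\Gamma\eta+t^2)/t+t$. A union bound over $w$ finishes the proof. □

We can now prove the theorem. By (2) and Lemma 7.3, the sum of $|\hat p_\tau-p_\tau|$ over sentences without a failure is at most $4r\sum\|e_{\rm top}\|\lesssim t$. Choose $c_1$, and then $c_2$, large enough that this sum is at most $\epsilon\beta/2$ and the failure probability in Lemma 7.4 is at most $\beta/2$.

The $\ell_1$ bound follows at once. By Markov's inequality, the sentences with no failure and relative error above $\epsilon$ have probability at most $\beta/2$. This gives the relative bound.

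The events assumed in Section 7.2 do not depend on $\tau$, so both conclusions hold for all topologies together. The requirement $N\ge C\eta^{-2}\log(1/\delta)$ is the stated sample size. In all three cases the dimension of $\phi$ and the fragment size are polynomial in $N$. Scoring solves fewer than $2m$ least squares problems, each with fewer than $2mr$ unknowns. □

### 7.4 Proof of Theorem 4.1

**Matching moments.** For $k'\ge2$, let $\theta_j=\cos\frac{(2j-1)\pi}{2k'}$, $1\le j\le k'$, be the Chebyshev nodes. Put $\omega=1/(8k'^3)$ and $\theta'_j=\theta_j+\omega$. All these points lie in $[-1,1]$, and $|\theta_i-\theta'_j|\ge\omega$ for all $i,j$.

In terms of the Chebyshev polynomials $\mathsf T_p$, the Lagrange polynomials of the nodes $\theta_i$ are

$$L_i(\theta)=\frac1{k'}\Big(1+2\sum_{p=1}^{k'-1}\mathsf T_p(\theta_i)\mathsf T_p(\theta)\Big).$$

Since $|\mathsf T_p'|\le p^2$ on $[-1,1]$, we have $|L_i'|\le k'^2$ there. Define two $k'\times k'$ arrays

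$$W'(x,j)=\frac{\mathbf 1\{x=j\}+1/k'}{2k'},\qquad W(x,i)=\sum_jW'(x,j)L_i(\theta'_j).$$

For every polynomial $Q$ of degree less than $k'$ and every $x$,

$$\sum_iW(x,i)Q(\theta_i)=\sum_jW'(x,j)Q(\theta'_j). \tag{16}$$

Entrywise, $|W-W'|\le1/(8k'^2)$. Both arrays are therefore positive joint distributions of a word and a state. Their word marginals are uniform, and their state marginals lie in $[\frac7{8k'},\frac9{8k'}]$.

Inverting $W'$ gives $\|W'g\|_1\ge\|g\|_1/(3k')$, and hence $\|Wg\|_1\ge5\|g\|_1/(24k')$. Each array thus defines a root distribution and an emission matrix with $\gamma\ge1/6$.

**Part (a).** Take $k'=k$. In the first model use $W$ and

$$T_L(h'\mid h)=T_R(h'\mid h)=\pi_{h'}\Big(1+\tfrac14(\theta_h-\omega)(\theta_{h'}-\omega)\Big).$$

Define the second model in the same way from $W'$ and $\theta'$. The transitions are stochastic because, by (16), the node values have mean $\omega$ in both models.

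Let $M_p(x)=\sum_hW(x,h)(\theta_h-\omega)^p$, and define $M'_p$ likewise. Expanding the product over arcs gives

$$p_\tau(x)=\sum_{\mathcal A\subseteq\mathrm{arcs}(\tau)}4^{-|\mathcal A|}\prod_iM_{\deg_{\mathcal A}(i)}(x_i).$$

In a tree with at most $k$ words every degree is less than $k$. So the two models agree on it, by (16).

On a root with $k$ leaf dependents, they differ by $4^{-k}(M_k-M'_k)(x_1)\prod_{j\ge2}M_1(x_j)$. We have $M_1\ne0$ because $W$ is invertible. If $M_k=M'_k$, then (16) would also hold for $Q(\theta)=\prod_i(\theta-\theta_i)$. Its left side would vanish for every $x$, which is impossible because $W'$ is invertible and $Q(\theta'_j)\ne0$. So the models differ on this tree.

**Part (b).** Take $k'=k-2$ ordinary states and words, with joint weights $(k'/k)W$ or $(k'/k)W'$. Add two *marker* states, 0 and 1, each with root probability $1/k$, and add two marker words. A marker emits its own word with probability $3/4$ and the other marker word otherwise.

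A dependent of a marker copies its state. A dependent of an ordinary state with node value $\theta$ is marker 1 with probability $a(\theta)=\alpha(1+\theta)/2$, and marker 0 otherwise. The rate $\alpha$ is chosen below. Both models have $\gamma\ge1/6$ and $\pi_{\min}\ge1/(2k)$.

Consider a root with $b=\Theta(m/\log m)$ dependents, each carrying $\lceil8\log(100m)\rceil$ leaves, with at most $m$ words in total. Set $\alpha=1600/(b\omega^2)$. For large $C$ we have $2\alpha\ell\le1/B\le1/2$.

The root is ordinary with probability at least $1/2$, and its word reveals this. In that case, majority votes recover the states of all $b$ dependents with probability at least $0.99$. By Chebyshev's inequality, the number in state 1 is within $b\alpha\omega/4$ of its mean $ba(\theta)$ with probability at least $0.99$. The possible means under the two models are at least $b\alpha\omega/2$ apart. The two laws on this topology are therefore at $\ell_1$ distance at least $0.96$. An estimator as in the theorem distinguishes them, so the two laws of its training data have total variation distance at least $1/3$.

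Now take any fragment with at most $\ell$ words. The models can differ only when the root word is ordinary. Let $Q_0^c$ and $Q_1^c$ be the laws of the words in the subtree of a dependent $c$ of the root, given its marker. Then

$$p(x)=\frac{k'}k\sum_iW(x_1,i)\prod_c\Big(Q_0^c+a(\theta_i)(Q_1^c-Q_0^c)\Big).$$

By (16), the terms of degree less than $k'$ in $a$ are the same in both models. Hence

$$\|p-p'\|_1\le2\sum_{j\ge k'}\binom\ell j(2\alpha)^j\le4B^{-k'}.$$

Coupling the $N$ fragments one at a time gives $2NB^{-k'}\ge1/3$. This is the first bound.

Every assignment on which the models differ has probability at least $4^{-\ell}/k$ in both. So one fragment has

$$\mathrm{KL}(p\,\|\,p')\le\chi^2(p\,\|\,p')\le16\,k\,4^\ell B^{-2k'}.$$

The chain rule and Pinsker's inequality give $16Nk4^\ell B^{-2k'}\ge2/9$. This is the second bound. □
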